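# A short proof of the entropy bound for the maximum likelihood estimator in Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of van Zanten (2005) that bounds the error of the maximum likelihood estimator (MLE) in the model

$$dX_t=\beta_t^{n,\theta}\,dt+\sigma_t^n\,dW_t,\qquad t\le T_n,$$

in terms of local entropy for a random metric. One weighted sum of exponential martingales controls the likelihood at all distances from the true parameter, and the theorem follows by Markov's inequality. No truncation of brackets, Orlicz norms or peeling are needed. We also correct three details in the published statements.

*Keywords:* continuous martingale; entropy; exponential inequalities; maximum likelihood estimation; rate of convergence

## 1. Introduction

Entropy integrals govern the accuracy of maximum likelihood in many models. See Wong and Shen (1995) for independent observations, van de Geer (1995) for counting processes and Nishiyama (1999) for Gaussian white noise. For Brownian semimartingales the general result is Theorem 4.1 of van Zanten (2005). It measures both the entropy and the estimation error in the random metric

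$$h_n^2(\theta,\psi)=\int_0^{T_n}\left(\frac{\beta_s^{n,\theta}-\beta_s^{n,\psi}}{\sigma_s^n}\right)^2ds. \tag{1.1}$$

Theorem 4.2 of the same paper converts this into rates for deterministic metrics.

The only proof known to us is the original one, which follows the standard scheme of van der Vaart and Wellner (1996). Bernstein's inequality bounds a martingale increment on the event that its bracket is small. A maximal inequality in Orlicz norm and a chaining argument make this bound uniform over a ball. Finally, the parameter space is peeled into shells, and the probabilities that the MLE lies in each shell are estimated and added. Union bounds can replace the Orlicz norms, but the three stages remain.

Our proof keeps only the telescoping sum from this scheme. It rests on two choices. First, at the $k$th step of the sum we prescribe the parameter $2^k$ of an exponential martingale, rather than the length of the step. The lengths may then be random, so no truncation is needed. Second, we index nets by precision and cardinality, and for each such pair we keep only a net that covers the largest ball. One family of nets then serves all radii, so no peeling is needed.

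The outcome is an inequality without any growth condition on the entropy. If $J$ is the local entropy integral on an event $A$ and $\hat h=h_n(\hat\theta_n,\theta_0)$ is the error of the MLE, then

$$\mathbb E\left[1_A\exp\left(\tfrac1{32}\hat h^2-\tfrac92J(\hat h+)\right)\right]\le 8e^{15}, \tag{1.2}$$

where $J(\delta+)$ is the limit from the right. We have not tried to optimize constants.

Several ingredients have precedents. The telescoping sum is chaining, as in Dudley (1967). Controlling all increments by one integrable variable goes back to Garsia, Rodemich and Rumsey (1970). Chaining with prior weights was developed by Audibert and Bousquet (2007), Maurer (2010) and Chu and Raginsky (2023); Xu (2026) compares these methods. Our cost function has the form of the index of resolvability of Barron and Cover (1991), and van Handel (2018) builds chains from minimizers of penalized distances. Quadratic offsets are used by Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015). Golubev and Spokoiny (2009) derive parametric risk bounds from exponential moments of the contrast. For sub-Gaussian processes with a deterministic metric, Liu (2025) avoids peeling by using a rate–distortion integral, and Zadik (2026) relates that integral to squared errors accumulated over signal strengths, in the spirit of (3.2) below. Our contribution is to combine these ideas for a random metric by means of the weights of Lemma 3.2, which we have not seen elsewhere.

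We prove both of van Zanten's theorems for arbitrary parameter spaces and under the original entropy conditions. Three details of the printed statements are false and have to be amended:

* The exponent in Theorem 4.1 needs a universal constant.
* The remainder term in Theorem 4.1 needs $\ge\eta$ instead of $>\eta$.
* The consistency assumption in Theorem 4.2 must concern the metric in which the rate is asserted.

We also make explicit the choice of versions of the stochastic integrals, which is tacit in the original.

Section 2 proves an inequality for given weights, and Section 3 constructs weights from entropy. The two main theorems follow in Section 4. Section 5 shows by examples that the amendments are needed. Versions are discussed in the Appendix.

## 2. An exponential inequality for weighted families of martingales

Let $(M^\theta)_{\theta\in\Theta}$ be continuous local martingales that start at $0$, with $M^{\theta_0}=0$ for some $\theta_0\in\Theta$. Fix a time $T$ and write

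$$M_\theta=M_T^\theta,\qquad h^2(u,v)=\langle M^u-M^v\rangle_T,\qquad |\theta|=h(\theta,\theta_0),\qquad L(\theta)=M_\theta-\tfrac12|\theta|^2.$$

Besides the triangle inequality for $h$, we use one fact from martingale theory. A stochastic exponential is a positive local martingale, so its expectation is at most one (Revuz and Yor 1999, Section IV.3). That is,

$$\mathbb E\exp\left(\lambda(M_u-M_v)-\tfrac12\lambda^2h^2(u,v)\right)\le1,\qquad \lambda>0,\quad u,v\in\Theta. \tag{2.1}$$

Each argument in this section and the next involves only countably many points and nets. We therefore omit the words 'almost surely'.

By *weights* we mean a non-random function $\pi\ge0$ on $\Theta$ with $\sum_u\pi(u)\le1$ and $\pi(\theta_0)\ge1/4$. Its support $U$ is countable. For $u,\theta\in U$ put $\ell(u)=-\log\pi(u)$ and

$$Q_k(u,\theta)=2^kh^2(u,\theta)+2^{-k}\ell(u),\qquad R(\theta)=\sum_{k\ge1}\min_{u\in U}Q_k(u,\theta).$$

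The minima exist, because $\ell$ lies below any given level at only finitely many points.

**Lemma 2.1.** *For any weights,*

$$\mathbb E\sup_{\theta\in U}\exp\left(M_\theta-2|\theta|^2-3R(\theta)\right)\le8.$$

**Proof.** By (2.1), the positive random variable

$$S=\sum_{k\ge1}\sum_{u,v\in U}2^{-k}\pi(u)\pi(v)\exp\left(2^k(M_u-M_v)-\tfrac12\,4^kh^2(u,v)\right)$$

has $\mathbb ES\le1$. Each term is at most $S$. Taking logarithms and using $\frac12h^2(u,v)\le h^2(u,\theta)+h^2(v,\theta)$, we get

$$M_u-M_v\le Q_k(u,\theta)+Q_k(v,\theta)+2^{-k}\log(2^kS) \tag{2.2}$$

for all $k\ge1$ and $u,v,\theta\in U$ simultaneously.

Fix $\theta\in U$ and $K\ge2$. Put $u_0=\theta_0$ and $u_K=\theta$, and let $u_k$ minimize $Q_k(\cdot,\theta)$ for $0<k<K$. Add the inequalities (2.2) for $(u,v)=(u_k,u_{k-1})$, $k=1,\dots,K$. Since $Q_{k+1}\le2Q_k$, this gives

$$M_\theta\le Q_1(\theta_0,\theta)+3R(\theta)+2^{-K}\ell(\theta)+\sum_{k=1}^K2^{-k}\log(2^kS).$$

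The first term is at most $2|\theta|^2+\log2$. As $K\to\infty$, the third term vanishes and the sum tends to $\log(4S)$. So the supremum in the lemma is at most $8S$. □

## 3. A uniform inequality in terms of local entropy

Fix an event $A$ and a finite or countable set $D=\{\theta_0,\theta_1,\dots\}\subseteq\Theta$.

**Definition 3.1.** *An $(\varepsilon,\delta)$-net is a non-empty, non-random set $G\subseteq\Theta$ such that, almost surely on $A$, every $\theta\in D$ with $|\theta|\le\delta$ satisfies $h(u,\theta)\le\varepsilon$ for some $u\in G$. Let $N_D(\varepsilon,\delta)$ be the smallest cardinality of such a net, and put*

$$J_D(\delta)=\int_0^\delta\sqrt{\log N_D(\varepsilon,\delta)}\,d\varepsilon.$$

A net remains a net when $\varepsilon$ increases or $\delta$ decreases. For $\varepsilon\ge\delta$ the set $\{\theta_0\}$ is a net, so the integral may be extended to $(0,\infty)$.

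**Lemma 3.2.** *For every finite set $\Delta\subset(0,\infty)$ there are weights with $D\subseteq U$ such that, on $A$,*

$$R(\theta)\le12J_D(\delta)+5\qquad\text{for all }\delta\in\Delta\text{ and }\theta\in D\text{ with }|\theta|\le\delta.$$

**Proof.** For integers $k,m\ge1$ consider the condition

$$N_D(2^{-k}\sqrt m,\delta)\le e^m. \tag{3.1}$$

Let $G_{k,m}$ be a smallest $(2^{-k}\sqrt m,\delta)$-net for the largest $\delta\in\Delta$ that satisfies (3.1). If there is no such $\delta$, put $G_{k,m}=\varnothing$. Define

$$\pi=\sum_{i\ge0}2^{-i-2}\,1_{\{\theta_i\}}+\sum_{k,m\ge1}e^{-k-2m}\,1_{G_{k,m}}.$$

Then $\pi(\theta_0)\ge1/4$, and the total mass is at most $\frac12+(e-1)^{-2}<1$.

Now fix $\delta\in\Delta$. Condition (3.1) holds for large $m$. Let $m_k$ be the least $m\ge1$ for which it holds, and put $\varepsilon_k=2^{-k}\sqrt{m_k-1}$. The net $G_{k,m_k}$ was chosen for a radius of at least $\delta$. So on $A$, for each $\theta\in D$ with $|\theta|\le\delta$, it contains a point $u$ with $h^2(u,\theta)\le4^{-k}m_k$ and $\ell(u)\le k+2m_k$. Hence

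$$R(\theta)\le\sum_{k\ge1}2^{-k}(3m_k+k)=3\sum_{k\ge1}2^k\varepsilon_k^2+5.$$

If $0<\varepsilon<\varepsilon_k$, the minimality of $m_k$ gives $\log N_D(\varepsilon,\delta)>m_k-1>(2^k\varepsilon)^2$. A sum of distinct powers of two, each at most $x$, is at most $2x$. Therefore

$$\sum_{k\ge1}2^k\varepsilon_k^2=2\int_0^\infty\sum_{k:\,\varepsilon<\varepsilon_k}2^k\varepsilon\,d\varepsilon\le4\int_0^\infty\sqrt{\log N_D(\varepsilon,\delta)}\,d\varepsilon=4J_D(\delta). \tag{3.2}$$

This proves the lemma. □

**Theorem 3.3.** *For every $t>0$,*

$$\mathbb E\left[1_A\sup_{\theta\in D}\exp\left(tM_\theta-2t^2|\theta|^2-36\,t\,J_D(|\theta|+)\right)\right]\le8e^{15}.$$

**Proof.** Multiplying the martingales by $t$ multiplies $M_\theta$, $|\theta|$ and $J_D(|\theta|+)$ by $t$, so we may take $t=1$. For finite $\Delta$, Lemmas 2.1 and 3.2 give

$$\mathbb E\left[1_A\sup_{\theta\in D,\ \delta\in\Delta}1_{\{|\theta|\le\delta\}}\exp\left(M_\theta-2|\theta|^2-36J_D(\delta)\right)\right]\le8e^{15}.$$

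Let $\Delta$ increase to the positive rationals and use monotone convergence. □

**Corollary 3.4.** *Let $b>0$, and suppose that $J_D(\delta)\le\delta^2/b$ for all $\delta$ in an open interval $I\subseteq(0,\infty)$. Then*

$$\mathbb P\big(A,\ \text{some }\theta\in D\text{ has }|\theta|\in I\text{ and }L(\theta)>-1\big)\le g(b):=\exp\left(18+b-\frac{b^2}{200}\right).$$

**Proof.** We may assume $b\ge200$, since otherwise $g(b)>1$. Suppose that $A$ occurs and that $\theta$ is as described. For rational $\varepsilon<|\theta|/2$ and $\delta>|\theta|$, an $(\varepsilon,\delta)$-net needs different points for $\theta_0$ and $\theta$. Hence

$$\tfrac12|\theta|\sqrt{\log2}\le J_D(|\theta|+)\le|\theta|^2/b,$$

and so $|\theta|\ge2b/5$. Since $M_\theta>\frac12|\theta|^2-1$, the exponent in Theorem 3.3 with $t=1/8$ is at least

$$\left(\frac1{32}-\frac9{2b}\right)|\theta|^2-\frac18\ \ge\ \frac{b^2}{200}-b-\frac18.$$

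Now apply Markov's inequality, noting that $8e^{15+1/8}<e^{18}$. □

## 4. The rate of the MLE

For each $n$ let $W^n$ be a Brownian motion on a filtered probability space with measure $\mathbb P^n$. We observe

$$X_t^n=X_0^n+\int_0^t\beta_s^{n,\theta_0}\,ds+\int_0^t\sigma_s^n\,dW_s^n,\qquad t\le T_n.$$

Here $T_n$ is non-random and $\theta_0$ belongs to an arbitrary set $\Theta$. The processes $\beta^{n,\theta}$ and $\sigma^n$ are adapted and such that the integrals are defined, and $\int_0^{T_n}(\beta_s^{n,\theta}/\sigma_s^n)^2ds<\infty$ almost surely for each $\theta$. The MLE $\hat\theta_n$, which is assumed to exist, maximizes

$$\mathbb Z_n(\theta)=\int_0^{T_n}\frac{\beta_s^{n,\theta}}{(\sigma_s^n)^2}\,dX_s^n-\frac12\int_0^{T_n}\left(\frac{\beta_s^{n,\theta}}{\sigma_s^n}\right)^2ds.$$

Probabilities and expectations involving $\hat\theta_n$ are outer ones if necessary. We apply the preceding sections to

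$$M_t^\theta=\int_0^t\frac{\beta_s^{n,\theta}-\beta_s^{n,\theta_0}}{\sigma_s^n}\,dW_s^n.$$

Then $h$ is the metric (1.1) and $L(\theta)=\mathbb Z_n(\theta)-\mathbb Z_n(\theta_0)$. The only property of the MLE that we use is $L(\hat\theta_n)\ge0$.

Each $L(\theta)$ is defined only up to a null set, so for uncountable $\Theta$ a version must be chosen. Put $V(\theta)=(L(\theta),|\theta|)$, with $\underline d(\theta,\theta_0)$ as a third coordinate in Theorem 4.2. We take any version that is separable in the following weak sense: there is a countable set $\Theta_0\ni\theta_0$ such that, almost surely,

$$V(\theta)\text{ lies in the closure of }V(\Theta_0)\text{ for every }\theta\text{ with }L(\theta)\ge0. \tag{4.1}$$

This does not restrict the model, because such a version always exists (see the Appendix).

The covering number $N(\varepsilon,\Theta,\theta_0,\delta,h_n,A)$ of van Zanten (2005) is the least size of a set $G\subseteq\Theta$ with the following property. To each $\theta\in\Theta$ one can assign a non-random $u\in G$ such that $h_n(u,\theta)\le\varepsilon$ on $A\cap\{h_n(\theta,\theta_0)\le\delta\}$. Such a set is an $(\varepsilon,\delta)$-net for every $D$, so

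$$J_D(\delta)\le J(\delta):=\int_0^\delta\sqrt{\log N(\varepsilon,\Theta,\theta_0,\delta,h_n,A)}\,d\varepsilon. \tag{4.2}$$

Inequality (1.2) now follows from Theorem 3.3 with $D=\Theta_0$ and $t=1/8$, by (4.1), (4.2) and the upper semicontinuity of $\delta\mapsto J(\delta+)$. The main theorem is the corresponding tail bound.

**Theorem 4.1.** *Fix $n$, an event $A$ and $\eta\le\infty$. Suppose that $J(\delta)\le\varphi(\delta)$ for $0<\delta<\eta$, where $\varphi(\delta)/\delta^p$ is non-increasing on $(0,\eta)$ for some $p\le2$. Let $a,r>0$ and $q<2$ satisfy $r^2\varphi(a/r)\le a^q$. Then*

$$\mathbb P^n\big(rh_n(\hat\theta_n,\theta_0)>a,\ A\big)\le C(a,q)\,e^{-a^{4-2q}/400}+\mathbb P^n\big(h_n(\hat\theta_n,\theta_0)\ge\eta,\ A\big),$$

*where $C(a,q)<\infty$ depends only on $a$ and $q$, and $C(a,q)\downarrow0$ as $a\to\infty$.*

**Proof.** We may assume $a/r<\eta$. Take $D=\Theta_0$, $I=(a/r,\eta)$ and $b=a^{2-q}$. The function $\varphi(\delta)/\delta^2$ is non-increasing, so for $\delta\in I$,

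$$\frac{J_D(\delta)}{\delta^2}\le\frac{\varphi(a/r)}{(a/r)^2}\le\frac1b.$$

If $|\hat\theta_n|\in I$, then by (4.1) some $\theta\in D$ has $|\theta|\in I$ and $L(\theta)>-1$. Corollary 3.4 gives $\mathbb P^n(|\hat\theta_n|\in I,\ A)\le g(b)$. This proves the theorem with

$$C(a,q)=\sup_{x\ge a^{2-q}}\exp(18+x-x^2/400).\qquad\square$$

The universal constant can be placed in the hypothesis instead. If $r^2\varphi(a/r)\le a^q/20$, the same proof with $b=20a^{2-q}$ gives the factor $e^{-a^{4-2q}}$ of the original statement.

We turn to deterministic metrics. Write $N(\varepsilon,B,d)$ for the least number of $d$-balls of radius $\varepsilon$ needed to cover $B$.

**Theorem 4.2.** *Let $\underline d$ and $\bar d$ be semimetrics on $\Theta$, let $0<\eta\le\infty$, and put $\underline\Theta_\delta=\{\theta:\underline d(\theta,\theta_0)\le\delta\}$. Let $\varphi(\delta)/\delta^p$ be non-increasing on $(0,\eta)$ for some $p<2$, and let $r_n,c_n\to\infty$. Suppose that for some constant $K>0$,*

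$$\int_0^\delta\sqrt{\log N(\varepsilon,\underline\Theta_\delta,\bar d)}\,d\varepsilon\le K\varphi(\delta)\quad(0<\delta<\eta),\qquad r_n^2\varphi(1/r_n)\le Kc_n.$$

*Suppose also that for each $\gamma>0$ there are constants $a_0,c,C>0$ and events $A_n$ with $\mathbb P^n(A_n)\ge1-\gamma$ on which*

*(i) $h_n(\theta,\theta_0)\ge c\,c_n\,\underline d(\theta,\theta_0)$ whenever $a_0/r_n<\underline d(\theta,\theta_0)<\eta$;*

*(ii) $h_n(\theta,\psi)\le Cc_n\,\bar d(\theta,\psi)$ for all $\theta,\psi\in\Theta$.*

*If $\mathbb P^n(\underline d(\hat\theta_n,\theta_0)\ge\eta)\to0$, and in particular if $\eta=\infty$, then $\underline d(\hat\theta_n,\theta_0)=O_P(1/r_n)$.*

**Proof.** Fix $\gamma$, $n$ and $a\ge\max(a_0,1)$. We may assume $c\le C$. Let $F$ be a finite non-empty subset of

$$F_\infty=\{\theta\in\Theta_0:a/r_n<\underline d(\theta,\theta_0)<\eta\}.$$

Take $A=A_n$, $D=F\cup\{\theta_0\}$ and $I=(c\,c_na/r_n,\infty)$. For $\delta\in I$ put

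$$s=\frac{\delta}{c\,c_n},\qquad y=\min\Big(s,\ \max_{\theta\in F}\underline d(\theta,\theta_0)\Big),$$

so that $a/r_n<y<\eta$. On $A$, condition (i) places every $\theta\in D$ with $|\theta|\le\delta$ in $\underline\Theta_y$. By (ii), $N_D(\varepsilon,\delta)\le N(\varepsilon/(Cc_n),\underline\Theta_y,\bar d)$. Since covering numbers decrease in $\varepsilon$,

$$J_D(\delta)\le Cc_n\int_0^s\sqrt{\log N(\varepsilon,\underline\Theta_y,\bar d)}\,d\varepsilon\le Cc_n\frac sy\,K\varphi(y).$$

Moreover, $\varphi(y)\le(r_ny)^p\varphi(1/r_n)\le Kc_ny^2a^{p-2}$. Hence $J_D(\delta)\le\delta^2/b$ on $I$, with $b=c^2a^{2-p}/(CK^2)$.

By (i), every $\theta\in F$ has $|\theta|\in I$ on $A$. Apply Corollary 3.4 and let $F$ increase to $F_\infty$. This gives

$$\mathbb P^n\big(A_n,\ L(\theta)>-1\text{ for some }\theta\in F_\infty\big)\le g(b),$$

which also holds if $F_\infty$ is empty. By (4.1),

$$\mathbb P^n\big(r_n\underline d(\hat\theta_n,\theta_0)>a\big)\le\gamma+g(b)+\mathbb P^n\big(\underline d(\hat\theta_n,\theta_0)\ge\eta\big).$$

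Let $n\to\infty$, then $a\to\infty$, and finally $\gamma\to0$. □

The original statement assumes that $\bar d(\hat\theta_n,\theta_0)\to0$ in probability. This implies our consistency condition whenever $\underline d$ is bounded by a multiple of $\bar d$, as it is in all the applications in van Zanten (2005). The original proof also uses our condition in its last step.

## 5. Examples

In this section we show that the three amendments are needed. We use the model $dX_t=\theta\,dt+dW_t$ with $\Theta\subseteq\mathbb R$ and $\theta_0=0$. In each example $\varphi$ is linear and $p=3/2$.

### 5.1. The constant in the exponent

Let $\Theta=\mathbb R$ and $T_n=1$. Then $h_n$ is the Euclidean distance and $\hat\theta_n=W_1$. For $\varepsilon\le\delta$ the covering number is $\lceil\delta/\varepsilon\rceil\le2\delta/\varepsilon$. By the Cauchy–Schwarz inequality,

$$J(\delta)\le\delta\sqrt{1+\log2}\le4\delta/3.$$

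The hypotheses of Theorem 4.1 therefore hold for every $a$, with $A$ the whole space, $\eta=\infty$, $\varphi(\delta)=4\delta/3$, $r=3/4$ and $q=1$. But as $a\to\infty$,

$$\mathbb P(r|W_1|>a)=\exp\big(-(8/9+o(1))a^2\big).$$

This is not $O(e^{-a^2})$, so the bound fails with the unscaled exponent $a^{4-2q}$.

### 5.2. The boundary value

Let $\Theta=\{0,1\}$, $T_n=1$ and $\eta=1$. Then $J(\delta)=0$ for $\delta<1$. For every $a$, the hypotheses of Theorem 4.1 hold with $\varphi(\delta)=\delta/(2a)$, $r=2a$ and $q=1$. The probability to be bounded equals $\mathbb P(W_1>1/2)$ for all $a$, whereas $\mathbb P(h_n(\hat\theta_n,\theta_0)>\eta)=0$. So the remainder term must include the value $\eta$.

### 5.3. The consistency assumption

Let $\Theta=\mathbb R$ and $T_n=n$. Let $\bar d$ be the Euclidean distance and $\underline d(\theta,\psi)=1_{\{\theta\ne\psi\}}$. Take $\eta=1/2$, $\varphi(\delta)=\delta$ and $r_n=c_n=\sqrt n$. The entropy integral in Theorem 4.2 vanishes, condition (i) is void and (ii) holds. The MLE $W_n/n$ is consistent for $\bar d$, yet $\underline d(\hat\theta_n,\theta_0)=1$ almost surely. So consistency for $\bar d$ alone does not suffice.

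## Appendix: Versions of the likelihood

Property (4.1) is trivial if $\Theta$ is countable. It also holds if $L$ and $|\cdot|$ are almost surely continuous for some separable metric on $\Theta$. In that case take $\Theta_0$ dense in $\Theta$. For Theorem 4.2, choose it so that the corresponding points are dense in the graph of $\underline d(\cdot,\theta_0)$.

In general, Doob's classical separability argument provides a suitable version. For each open Euclidean ball $B$ with rational centre and radius, choose a countable set $\Theta_B$ that maximizes the probability that $V(\Theta_B)$ meets $B$. The union of a maximizing sequence is such a set. Let $\Theta_0$ consist of $\theta_0$ and the points of all the $\Theta_B$. By maximality, for fixed $\theta$ and $B$, the event that $V(\theta)\in B$ while $V(\Theta_0)$ misses $B$ is null. Thus $V(\theta)$ lies in the closure of $V(\Theta_0)$ outside a null set depending on $\theta$. For $\theta\notin\Theta_0$, redefine $L(\theta)=-1$ on that null set. Then (4.1) holds.

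No bound can hold for arbitrary versions. In Section 5.1, fix a number $x$ and redefine each $L(\theta)$ to be $1+W_1^2/2$ on the null event $\{W_1+x=\theta\}$. The maximizer becomes $W_1+x$, while the entropy is unchanged.
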